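# Exact Worst-Case Rewards for Iterative Self-Improvement with Easy-to-Hard Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be trained on its own answers by repeatedly keeping those that a verifier accepts and refitting by maximum likelihood. Liu, Dong, Shen and Lei (2026) proved lower bounds on the resulting reward, and showed that their bound for an easy-to-hard curriculum can exceed their bound for a fixed mixture of tasks. We first improve the error terms of both bounds from order $n^{-1/2}$ to $n^{-1}$, where $n$ is the question budget, and remove their feasibility conditions. We then determine the worst-case reward of every schedule exactly, in the limit where each iteration searches $e^{\epsilon n}$ models. On a single task, one iteration is guaranteed to improve the model if and only if $\mathbb E[\alpha\log(1/\alpha)]>\epsilon$, where $\alpha$ is the per-question acceptance rate. With $L$ difficulty levels, a curriculum saves at most a factor $L$ in budget, and this factor is sharp. On hard tasks we find the critical budgets of both schedules and separate their actual rewards by a gap that can approach one. At large budgets, the constant gap between the earlier bounds disappears, and the curriculum wins or loses according to an explicit threshold on the difficulty separation.

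## 1 Introduction

Many reasoning models are post-trained by *iterative self-improvement*. The model answers a batch of questions, a verifier discards the wrong answers, and the model is fine-tuned on the rest (Zelikman et al., 2022; Singh et al., 2024). The batches are often ordered by an *easy-to-hard curriculum* (Lee et al., 2025).

Liu et al. (2026) gave a finite-sample theory of this procedure. Their main theorem bounds from below the final reward of the curriculum and of a uniform mixture, and gives a sufficient condition for the first bound to be larger. Neither bound is shown to be tight, so the theorem does not order the rewards themselves. Two questions remain:

> *What is the best possible reward guarantee for self-improvement?*
>
> *When is a curriculum actually better than a fixed mixture, and by how much?*

**Our contributions.** We answer both questions in the framework of Liu et al.

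- **An exact law for one iteration.** The worst-case reward is given by a water-filling formula in the acceptance rates. It yields a necessary and sufficient condition for guaranteed improvement (Section 4).
- **Optimal guarantees for every schedule.** Our main result, Theorem 5.2, squares the error terms in the main theorem of Liu et al. It also identifies the exact worst-case reward as the value of a finite-dimensional program, which we solve for the curriculum.
- **A sharp comparison with the mixture.** We separate the actual rewards of the two schedules and show that the largest possible saving in budget is a factor $L$. We also find a regime in which the exact guarantees are ordered in the opposite way to the earlier bounds (Propositions 5.5 and 5.7).

## 2 Related Work

**Self-improvement and curricula in practice.** Training on verified self-generated solutions underlies STaR (Zelikman et al., 2022) and ReST$^{EM}$ (Singh et al., 2024). The evidence on ordering the data is mixed. Qi et al. (2026) report gains over random mixing, while Mordig et al. (2026) find no consistent difference. In our model, either schedule can be better, depending on the budget and the difficulty separation.

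**Theory of self-improvement.** Liu et al. (2026) is the closest work. The model, the two structural assumptions, and the chaining of bounds across difficulty levels are theirs. Huang et al. (2025) analyze self-improvement as sharpening, Fu et al. (2026) prove $n^{-1/2}$ guarantees for iterative self-rewarding, and A. Huang et al. (2026) study coverage in policy optimization. Rates of order $1/n$ for likelihood-based training are known in related settings (Foster et al., 2024; Huang et al., 2025), and we do not claim that phenomenon as new. Our contribution is the exact value of the worst-case reward and what it implies for schedules.

**Theory of curricula.** Advantages of curricula have been proved for parities (Abbe et al., 2023), tree reasoning (Bu et al., 2025), and semiautomata (Rajaraman et al., 2026b). Rajaraman et al. (2026a) use boosting to reduce the number of rollouts by selecting prompts adaptively. Y. Huang et al. (2026) show that mixed-difficulty training of transformers induces an implicit curriculum, and our baseline bound reflects a similar effect. These results concern other learners or specific task families. We keep the filtered likelihood update and allow arbitrary finite classes.

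**Techniques.** Our guarantees reweight the classical likelihood-ratio argument (Wong and Shen, 1995; Zhang, 2006). For constant acceptance rates they reduce to the Occam bound (Blumer et al., 1987). The matching instances use many independent competitors, as in the tightness argument for that bound (Langford, 2005) and in random covering for rate-distortion theory (Shannon, 1959).

## 3 Problem Setup and Notation

**Problem setup.** A model $\theta$ has answer density $\pi_\theta(a\mid q)$. A verifier assigns a reward $s(q,a)\in[0,1]$ and accepts when $s(q,a)\ge\tau$, where $\tau\in(0,1]$. Write
$$
\alpha(\theta,q)=\Pr_{a\sim\pi_\theta(\cdot\mid q)}[s(q,a)\ge\tau],
\qquad
V_p(\theta)=\mathbb E_{q\sim p,\;a\sim\pi_\theta(\cdot\mid q)}[s(q,a)].
$$
Iteration $t\ge0$ draws $n$ independent questions. For each one, it draws up to $m$ answers from the current model $\hat\theta_t$ and keeps the first accepted answer. A question is therefore kept with probability
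$$
b(q)=1-(1-\alpha(\hat\theta_t,q))^m,
$$
and its kept answer has density
$$
\pi_t^+(a\mid q)=\frac{\pi_{\hat\theta_t}(a\mid q)\,\mathbf 1\{s(q,a)\ge\tau\}}{\alpha(\hat\theta_t,q)}.
$$
The next model $\hat\theta_{t+1}$ is any maximizer of the likelihood of the kept pairs over a class $\Pi_t$.

As in the single-step theorem of Liu et al., we assume that $|\Pi_t|\le M$ and that some member of $\Pi_t$ equals $\pi_t^+$ wherever $b>0$. The class may depend on the current model, but not on the sample of iteration $t$. A class common to all iterations is a special case.

**Notation.** For a failure probability $\delta\in(0,1)$, put
$$
\epsilon_n=\frac{\log(M/\delta)}{n}.
$$
An *instance* specifies the tasks, verifier, initial model, classes and tie-breaking rule. A sequence of instances indexed by $n$ has *load* $\epsilon>0$ if $(\log M)/n\to\epsilon$. We write "w.h.p." for "with probability tending to one", and set $z_+=\max(z,0)$, $\log_+z=(\log z)_+$ and $0\cdot\infty=0$.

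## 4 Iterative Self-Improvement

We first treat one iteration with no structural assumption. We then iterate the result for binary rewards.

### 4.1 Single-Step Self-Improvement

Let $\psi(z)=z+z\log(1/z)$ for $0\le z\le1$, and $\psi(z)=1$ for $z\ge1$. For a random variable $B\in[0,1]$, define
$$
\mathcal R_\epsilon(B)=\max_{\lambda\ge0}\{\mathbb E\,\psi(\lambda B)-\lambda\epsilon\}.
$$
When $\mathbb EB>0$, Lemma A.1 gives the water-filling form
$$
\mathcal R_\epsilon(B)=\mathbb E\min(1,\lambda B),
\quad\text{where $\lambda$ solves}\quad
C_B(\lambda):=\mathbb E\Big[B\log_+\frac1{\lambda B}\Big]=\epsilon. \tag{1}
$$

**Theorem 4.1.** *Fix an iteration that trains on $p_0$. Let $B=b(q)$ with $q\sim p_0$, and suppose $\mathbb EB>0$.*

*(i) For each fixed $\lambda>0$, with probability at least $1-\delta$,*
$$
V_{p_0}(\hat\theta_{t+1})\ge\tau\big(\mathbb E\min(1,\lambda B)-\lambda\epsilon_n\big). \tag{2}
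$$
*With probability at least $1-2\delta$,*
$$
V_{p_0}(\hat\theta_{t+1})\ge\tau\left(\mathcal R_{\epsilon_n}(B)-\sqrt{\frac{2\log(1/\delta)}{\log(M/\delta)}}\right). \tag{3}
$$

*(ii) For every such $p_0$ and acceptance function, and every $\epsilon>0$, there is a sequence of instances with load $\epsilon$ in which, w.h.p., every likelihood maximizer has reward exactly $\tau\mathcal R_\epsilon(B)$.*

At load $\epsilon$ and with $\delta=1/n$, the right side of (3) tends to $\tau\mathcal R_\epsilon(B)$, so the two parts match. If $B\ge b_{\min}>0$, then (2) gives $\tau(1-\epsilon_n/b_{\min})$. The corresponding error of Liu et al. is $\sqrt{2\epsilon_n\mathbb EB}/b_{\min}$ when the number of kept pairs equals its mean.

**Corollary 4.2.** *Take binary rewards and $\tau=m=1$. Write $\alpha=\alpha(\hat\theta_t,q)$, $V=\mathbb E\alpha>0$ and $\mathcal H=\mathbb E[\alpha\log(1/\alpha)]$. Then*
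$$
\mathcal R_\epsilon(\alpha)>V\iff\epsilon<\mathcal H .
$$
*For $\epsilon\ge\mathcal H$, we have $\mathcal R_\epsilon(\alpha)=Ve^{-(\epsilon-\mathcal H)/V}$.*

**Remark 4.3 (Which questions are useful).** The critical budget for guaranteed improvement is $n=(\log M)/\mathcal H$. A question contributes nothing to $\mathcal H$ if it is always or never solved. It contributes most when its acceptance rate is $1/e$.

### 4.2 Multi-Step Self-Improvement

From now on, rewards are binary and $\tau=m=1$. Fix $c\in(0,1)$ and $\gamma\in[0,1)$, and put $g=1-\gamma$. Let $\Theta$ be the set of models within which post-training takes place.

**Assumption 4.4 (Coupling on a task $p$; Liu et al.).** Every $\theta\in\Theta$ satisfies $\Pr_{q\sim p}[\alpha(\theta,q)<cV_p(\theta)]\le\gamma$.

Like those of Liu et al., our multi-step guarantees concern runs that stay in $\Theta$. A stated failure probability bounds the probability that all iterates lie in $\Theta$ and the guarantee fails.

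**Definition 4.5.** Fix the initial reward on each task. A sequence of instances is *admissible* if the stated assumptions hold and its iterates stay in $\Theta$ w.h.p. A number $W$ is the *exact worst-case reward* at load $\epsilon$ if both of the following hold:

- (a) For every admissible sequence with load $\epsilon$ and every $\zeta>0$, the final reward is at least $W-\zeta$ w.h.p.
- (b) For some admissible sequence with load $\epsilon$, the final reward equals $W$ w.h.p.

Under Assumption 4.4, the least favorable distribution of acceptance rates with mean $x$ has three atoms. Put
$$
\ell(x)=\frac{(g-x)_+}{1-cx},\qquad h(x)=x-cx\,\ell(x).
$$
Let $A_x$ equal $1$ with probability $h(x)$, equal $cx$ with probability $\ell(x)$, and equal $0$ otherwise. Define
$$
\Phi_\epsilon(x)=\mathcal R_\epsilon(A_x),
\qquad
f_\epsilon(x)=\Big(g-\frac{\epsilon}{cx}\Big)_+,\qquad f_\epsilon(0)=0 .
$$

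**Corollary 4.6.** *Run $T$ iterations on a task satisfying Assumption 4.4, from initial reward $x_0>0$. With probability at least $1-T\delta$, the final reward is at least $f_{\epsilon_n}^{\circ T}(x_0)$. The exact worst-case reward at load $\epsilon$ is $\Phi_\epsilon^{\circ T}(x_0)$. Moreover, for $x>0$,*
$$
\Phi_\epsilon(x)>x\iff\epsilon<cx\,\ell(x)\log\frac1{cx}.
$$

To treat several tasks, we need the load at which a model of reward $x$ can be followed by one of reward only $y$. For $x,y\in(0,1]$, this *cost* is
$$
J(x,y)=
\begin{cases}
0,& y\ge\max(g,x),\\[2pt]
cx\,\ell(x)\log\dfrac{\ell(x)}{y-h(x)},& x\le y<g,\\[8pt]
cx\,\ell(x)\log\dfrac1{cx}+x\log\dfrac xy,& y<x.
\end{cases} \tag{4}
$$
Set $J(0,y)=0$, and $J(x,0)=\infty$ for $x>0$. Lemma A.2 shows that $J(x,y)\le\epsilon$ exactly when $y\ge\Phi_\epsilon(x)$.

## 5 Iterative Easy-to-Hard Curriculum for Self-Improvement

### 5.1 Easy-to-Hard Curriculum and Baseline

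**Difficulty levels.** There are $L\ge2$ tasks $p_1,\dots,p_L$, and the final model is evaluated on $p_0=\frac1L\sum_ip_i$. For $0<\beta'<\beta$, let
$$
\mathcal K=\big\{v\in[0,1]^L:\ (1+1/i)^{\beta'}v_{i+1}\le v_i\le(1+1/i)^{\beta}v_{i+1}\ \text{ for all } i<L\big\}.
$$

**Assumption 5.1 (Liu et al.).** Assumption 4.4 holds on $p_1,\dots,p_L$, and $(V_{p_i}(\theta))_{i\le L}\in\mathcal K$ for every $\theta\in\Theta$.

Write $\bar v=\frac1L\sum_iv_i$. Let $v^0$ be the initial reward vector, with $x_0=\bar v^0>0$. We use the constants of Liu et al.:
$$
a_0=\frac{L}{\sum_{i}i^{-\beta'}},\qquad
a_t=\Big(\frac t{t+1}\Big)^{\beta}\ \ (1\le t<L),\qquad
a_L=\frac1L\sum_{i}\Big(\frac Li\Big)^{\beta'}.
$$
Multiplying the inequalities that define $\mathcal K$ gives, for $v\in\mathcal K$,
$$
v_1\ge a_0\bar v,\qquad v_{t+1}\ge a_tv_t,\qquad \bar v\ge a_Lv_L,\qquad \min_iv_i\ge L^{-\beta}\max_iv_i. \tag{5}
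$$

**Schedules.** A schedule $w$ of length $T$ is a sequence of probability vectors $w_0,\dots,w_{T-1}$ on $[L]$. Iteration $t$ trains on $\sum_iw_{t,i}p_i$. The *easy-to-hard curriculum* (E2H) has $T=L$ and $w_{t,t+1}=1$. The *baseline* (B) has $T=L$ and $w_{t,i}=1/L$.

**Earlier guarantees.** Liu et al. use the map
$$
F(x)=g-\frac{\sqrt{2\epsilon_n}}{c\sqrt{x-\sqrt{\log(1/\delta')/(2n)}}},
$$
where $\delta'$ is a second failure probability. Let $Y^{\mathrm{old}}$ be the result of applying $y\mapsto F(a_ty)$ to $x_0$ for $t=0,\dots,L-1$. Under four feasibility conditions, their main theorem guarantees reward $a_LY^{\mathrm{old}}$ for the curriculum and $F^{\circ L}(x_0)$ for the baseline.

### 5.2 Main Results

Call a path $v^1,\dots,v^T\in\mathcal K$ *feasible* for $(w,\epsilon)$ if
$$
\sum_{i=1}^Lw_{t,i}\,J(v_i^t,v_i^{t+1})\le\epsilon\qquad\text{for }t=0,\dots,T-1.
$$
Let $W_w(\epsilon)$ be the minimum of $\bar v^T$ over feasible paths. Our closed forms use the condition
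$$
gL^{\beta'}\le1\qquad\text{and}\qquad v_1^0<g. \tag{6}
$$
The first inequality is necessary for feasible paths to exist at small loads when the hardest task is trained on, because $v_L\le L^{-\beta'}$ on $\mathcal K$. The second says that the initial model has room to improve.

**Theorem 5.2.** *Suppose Assumption 5.1 holds.*

*(i) Let $Y_\epsilon$ be the result of applying $y\mapsto f_\epsilon(a_ty)$ to $x_0$ for $t=0,\dots,L-1$. For every $n$, each of the following holds with probability at least $1-L\delta$:*
$$
V_{p_0}(\hat\theta_L^{\mathrm{E2H}})\ge a_LY_{\epsilon_n},
\qquad
V_{p_0}(\hat\theta_L^{\mathrm B})\ge a_LY_{L\epsilon_n}.
$$
*If Assumption 4.4 also holds on $p_0$, then $V_{p_0}(\hat\theta_L^{\mathrm B})\ge f_{\epsilon_n}^{\circ L}(x_0)$ with the same probability. Whenever the earlier recursions are defined and positive, as they are under the earlier feasibility conditions,*
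$$
g-Y_{\epsilon_n}\le\frac c2\,(g-Y^{\mathrm{old}})^2,
\qquad
g-f_{\epsilon_n}^{\circ L}(x_0)\le\frac c2\,\big(g-F^{\circ L}(x_0)\big)^2. \tag{7}
$$

*(ii) For every schedule $w$ and load $\epsilon$ that have a feasible path, the exact worst-case reward is $W_w(\epsilon)$.*

*(iii) Under (6), feasible paths always exist, and*
$$
W_{\mathrm{E2H}}(\epsilon)=a_Ly_L,\qquad\text{where}\quad y_1=\Phi_\epsilon(v_1^0),\quad y_{t+1}=\Phi_\epsilon(a_ty_t).
$$
*Moreover, $W_{\mathrm B}(\epsilon)\ge W_w(L\epsilon)$ for every schedule $w$ of length $L$.*

**Remark 5.3 (The factor $a_L$ is shared by both schedules).** At large budgets, the earlier comparison favors the curriculum because only its bound carries the factor $a_L>1$. By part (i), the baseline gains this factor too. In fact $g-Y_{L\epsilon_n}=O(\epsilon_n)$, whereas $g-Y^{\mathrm{old}}\ge\sqrt{2\epsilon_n}$. For small $\epsilon_n$, our baseline guarantee therefore exceeds the earlier curriculum guarantee.

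**Remark 5.4 (Scope of the matching instances).** All our guarantees hold under the hypotheses of Liu et al. Three points concern the instances that attain them.

1. The instances for part (ii) use classes that depend on the current model. For a class common to all iterations, $W_w$ remains a valid guarantee, but we do not claim that it is attained. The separation and critical budgets in Proposition 5.5 do hold for a common class.
2. Liu et al. state Assumption 4.4 for every question distribution, but use it only on $p_0,\dots,p_L$. The literal statement is degenerate. Two-point distributions give $\alpha(\theta,q)\ge cg\,\alpha(\theta,q')$ for all $q,q'$. Then (2) drives the reward to one as $\epsilon_n\to0$, while (5) caps it at $1/a_0<1$. Our instances satisfy Assumption 5.1. By (5), they also satisfy coupling on $p_0$ with constant $cL^{-\beta}$.
3. Liu et al. take acceptance rates to be positive, while we allow zeros. The zeros in our multi-step instances can be replaced by $n^{-2}$. This changes the rewards and $c,\beta',\beta$ by $O(n^{-2})$, and w.h.p. no such question is kept.

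**Hard tasks.** When the initial reward is small, each schedule has a sharp critical budget.

**Proposition 5.5.** *Let $gL^{\beta'}\le1$. Fix a positive vector $r$ with $\bar r=1$ that satisfies the ratio constraints of $\mathcal K$, and fix $\kappa>0$. Set*
$$
v^0=xr,\qquad \epsilon=\kappa\,cg\,x\log(1/x),\qquad \kappa_{\mathrm B}=1,\qquad\kappa_{\mathrm{E2H}}=r_1 .
$$

*(i) For $w\in\{\mathrm B,\mathrm{E2H}\}$, as $x\to0$,*
$$
W_w(\epsilon)\to
\begin{cases}a_Lg,&\kappa<\kappa_w,\\ 0,&\kappa>\kappa_w.\end{cases}
$$

*(ii) For every sufficiently small $x$, there is one sequence of instances with load $\epsilon$ that is admissible for both schedules, uses a common class in all iterations, and breaks ties uniformly at random. On it, w.h.p., schedule $w$ has final reward $a_Lg$ if $\kappa<\kappa_w$, and $x$ if $\kappa>\kappa_w$. In particular, for $1<\kappa<r_1$,*
$$
V_{p_0}(\hat\theta_L^{\mathrm{E2H}})=a_Lg
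\qquad\text{and}\qquad
V_{p_0}(\hat\theta_L^{\mathrm B})=x\qquad\text{w.h.p.}
$$

**Remark 5.6 (The factor $L$ is sharp).** The critical budget of the baseline is $(\log M)/(cgx\log(1/x))$, and that of the curriculum is smaller by the factor $r_1$. For $r_i\propto i^{-\beta}$, we have $r_1=L/\sum_ii^{-\beta}$, which tends to $L$ as $\beta\to\infty$. Hence the factor $L$ in Theorem 5.2(iii) cannot be reduced. With $g=L^{-\beta'}$, and with $\beta'$ and $x$ small, the gap $a_Lg-x$ between the actual rewards is arbitrarily close to one.

**Large budgets.** At small loads both schedules approach $a_Lg$, and the first-order terms decide the comparison. Define
$$
\rho_1=\frac g{v_L^0},\qquad
\rho_{t+1}=\frac{\rho_t}{1-cg}\Big(1-e^{-(1-cg)/\rho_t}\Big).
$$

**Proposition 5.7.** *Assume (6). For all sufficiently small $\epsilon$, we have $W_{\mathrm B}(\epsilon)=a_L\Phi_{L\epsilon}^{\circ L}(v_L^0)$. As $\epsilon\to0$,*
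$$
W_{\mathrm{E2H}}(\epsilon)=a_L\Big(g-\Big(\frac L{L-1}\Big)^{\beta}\frac{\epsilon}{cg}\Big)+o(\epsilon),
\qquad
W_{\mathrm B}(\epsilon)=a_L\Big(g-L\rho_L\frac{\epsilon}{cg}\Big)+o(\epsilon).
$$
*Thus, for small $\epsilon$, the curriculum has strictly larger worst-case reward if $\beta<\beta^\star$ and strictly smaller worst-case reward if $\beta>\beta^\star$, where*
$$
\beta^\star=\frac{\log(L\rho_L)}{\log(L/(L-1))},
\qquad
\frac{1-cg}{\log(1/(cg))}<\rho_L<1 .
$$
*For small $\epsilon$, training only on $p_L$ maximizes $W_w(\epsilon)$ among schedules of length $L$.*

**Remark 5.8 (The earlier ordering can be reversed).** For every $\beta$, the improvement condition of Liu et al. holds at large budgets and gives a gap of at least $(a_L-1)g/2$ between their two bounds. The gap between the exact worst-case rewards is $O(\epsilon)$, and it is negative for $\beta>\beta^\star$. With two levels, the baseline is better whenever $\beta\ge1$.

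## 6 Conclusion

We determined the worst-case reward of verifier-filtered likelihood training for one iteration and for every fixed schedule. An easy-to-hard curriculum lowers the budget needed to escape a weak initialization, by a factor of at most $L$. At large budgets its effect is of first order in the load and can have either sign. We leave open the exact multi-step value for a class common to all iterations, outside the hard-task regime. Our results are worst-case statements, and we have not tested how closely particular language models follow them.

## References

- E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS, 2023.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
- D. Bu et al. Provable benefit of curriculum in transformer tree-reasoning post-training. arXiv:2511.07372, 2025.
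- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- S. Fu, Y. Wang, S. Hu, P. Wang, D. Tao. Why self-rewarding works: Theoretical guarantees for iterative alignment of language models. arXiv:2601.22513, 2026.
- A. Huang et al. Self-improvement in language models: The sharpening mechanism. ICLR, 2025.
- A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
- Y. Huang, Z. Wen, Y. Chi, Y. Wei, A. Singh, Y. Liang, Y. Chen. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.
- J. Langford. Tutorial on practical prediction theory for classification. *JMLR*, 2005.
- N. Lee et al. Self-improving transformers overcome easy-to-hard and length generalization challenges. ICML, 2025.
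- C. Liu, Y. Dong, Y. Shen, Q. Lei. A task-centric theory for iterative self-improvement with easy-to-hard curricula. ICML, 2026. arXiv:2602.10014.
- M. Mordig, A. Opedal, W. Liu, B. Schölkopf. Rethinking easy-to-hard: Limits of curriculum learning in post-training for deductive reasoning. arXiv:2603.27226, 2026.
- Z. Qi et al. On the generalization gap in self-evolving language model reasoning. arXiv:2606.01075, 2026.
- N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026a.
- N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, A. Krishnamurthy. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026b.
- C. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.
- A. Singh et al. Beyond human data: Scaling self-training for problem-solving with language models. *TMLR*, 2024.
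- W. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.
- E. Zelikman, Y. Wu, J. Mu, N. Goodman. STaR: Bootstrapping reasoning with reasoning. NeurIPS, 2022.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

# Appendix: Proofs

## A. Properties of the Maps

**Lemma A.1.** *If $\mathbb EB>0$ and $\epsilon>0$, then $C_B(\lambda)=\epsilon$ has a solution. Every solution maximizes $\mathbb E\psi(\lambda B)-\lambda\epsilon$, satisfies (1), and is at most $1/\epsilon$.*

*Proof.* The function $\psi$ is concave and nondecreasing, with $\psi'(z)=\log_+(1/z)$. Hence $\lambda\mapsto\mathbb E\psi(\lambda B)$ is concave, with continuous derivative $C_B$ on $(0,\infty)$. We have $C_B(\lambda)\to\infty$ as $\lambda\to0$, and $C_B(\lambda)\le1/(e\lambda)$. So a solution exists, and it is a maximizer. The remaining claims follow from $\psi\le1$ and the identity
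$$
\mathbb E\psi(\lambda B)=\mathbb E\min(1,\lambda B)+\lambda C_B(\lambda). \tag{8}
$$
∎

Write $\Psi(x,\lambda)=\mathbb E\psi(\lambda A_x)=h(x)\psi(\lambda)+\ell(x)\psi(\lambda cx)$, which is continuous in $x$. Direct computation gives $\mathbb EA_x=x$, and $\Pr[A_x>0]=\max(g,x)$ for $x>0$. In particular, $\Pr[A_x<cx]\le\gamma$.

**Lemma A.2.**

*(a) If $A\in[0,1]$, $\mathbb EA=x$ and $\Pr[A<cx]\le\gamma$, then $\mathbb E\psi(\lambda A)\ge\Psi(x,\lambda)$ for all $\lambda\ge0$.*

*(b) $J(x,y)=\sup_{\lambda>0}(\Psi(x,\lambda)-y)/\lambda$. Hence $J$ is lower semicontinuous, $J$ is nonincreasing in $y$, and $J(x,y)\le\epsilon$ if and only if $y\ge\Phi_\epsilon(x)$.*

*(c) $\Phi_\epsilon$ is nondecreasing and $\Phi_\epsilon\ge f_\epsilon$. If $0<x<g$, then $0<\Phi_\epsilon(x)<g$. If also $\Phi_\epsilon(x)\ge x$, then*
$$
g-\Phi_\epsilon(x)=\ell(x)\Big(1-e^{-\epsilon/(cx\ell(x))}\Big). \tag{9}
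$$

*(d) For $x,y>0$, there is a coupling $(A,A')$ of $A_x$ and $A_y$ such that $u=\mathbb E[A'\mid A]$ is positive on $\{A>0\}$ and $\mathbb E[A\log(1/u)]=J(x,y)$.*

*Proof.* (a) The case $x=0$ is trivial. Put $\phi(z)=\psi(\lambda z)$, which is concave with $\phi(0)=0$. If $x\ge g$, then $A_x$ is Bernoulli, and the claim follows from $\phi(z)\ge z\phi(1)$.

For $0<x<g$, let $\Lambda$ be the affine function that agrees with $\phi$ at $cx$ and $1$. Concavity gives $\phi\ge\Lambda$ on $[cx,1]$ and $\Lambda(0)\ge0$. On $[0,cx]$, the convex function $\Lambda-\phi$ is at most its larger endpoint value, which is $\Lambda(0)$. Thus
$$
\phi(z)\ge\Lambda(z)-\Lambda(0)\mathbf 1\{z<cx\},
$$
with equality at $0$, $cx$ and $1$. Taking expectations gives $\mathbb E\phi(A)\ge\Lambda(x)-\gamma\Lambda(0)=\mathbb E\phi(A_x)$.

(b) If $x=0$ or $y\ge\max(g,x)$, then $\Psi\le y$, and letting $\lambda\to\infty$ shows that the supremum is $0$. If $y=0<x$, the supremum is infinite by (8), on letting $\lambda\to0$.

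Otherwise choose $\lambda_*$ with $\mathbb E\min(1,\lambda_*A_x)=y$, and put $\epsilon_*=C_{A_x}(\lambda_*)>0$. Lemma A.1 gives $\Psi(x,\lambda)-\lambda\epsilon_*\le y$ for all $\lambda$, with equality at $\lambda_*$. So the supremum equals $C_{A_x}(\lambda_*)$. If $y<x$, then $\lambda_*=y/x$. If $x\le y<g$, then $\lambda_*cx=(y-h(x))/\ell(x)$. Substituting these values gives (4).

(c) With $U$ uniform on $[0,1]$, realize $A_x$ as $1$ on $\{U\le h(x)\}$, as $cx$ on $\{h(x)<U\le\max(g,x)\}$, and as $0$ elsewhere. We have $h(x)=x(1-cg)/(1-cx)$ for $x\le g$ and $h(x)=x$ for $x\ge g$. So this realization is nondecreasing in $x$, and therefore so are $\Psi$ and $\Phi_\epsilon$. The choices $\lambda=0$ and $\lambda=1/(cx)$ give $\Phi_\epsilon\ge f_\epsilon$.

Let $0<x<g$ and take $\lambda$ from (1). Since $\epsilon>0$, the event $0<\lambda A_x<1$ has positive probability. Hence $0<\Phi_\epsilon(x)<g$. The proof of (b) gives $J(x,\Phi_\epsilon(x))=\epsilon$. Solving the middle case of (4), with $h(x)+\ell(x)=g$, gives (9).

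(d) There are three cases.

- If $y\ge\max(g,x)$, then $A_y$ is Bernoulli$(y)$. Couple it so that $A'=1$ on $\{A>0\}$. The cost is zero.
- If $x>g$ and $y<x$, then $A_x$ is Bernoulli$(x)$ and $\Pr[A_y>0]\le x$. Couple them so that $\{A'>0\}\subseteq\{A=1\}$. Then $u=y/x$ on $\{A=1\}$, and the cost is $x\log(x/y)$.
- If $x\le g$ and $y<g$, put $u=\min(1,\lambda_*A)$. Since $y\le\lambda_*x$, we have $u\in[cy,1]$ on $\{A>0\}$. There, draw $A'\in\{cy,1\}$ with conditional mean $u$. Elsewhere set $A'=0$. Then $A'$ has mean $y$, is supported on $\{0,cy,1\}$, and has mass $\gamma$ at zero, so it has the law of $A_y$. The cost is $C_{A_x}(\lambda_*)=J(x,y)$. ∎

## B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

*Proof.* (i) Apply Lemma B.1 below with one task, and use $V_{p_0}(\theta)\ge\tau\,\mathbb E_{p_0}\alpha(\theta,q)$. Inequality (10) gives (2). For (3), use (11) with the solution $\lambda\le1/\epsilon_n$ of $C_B(\lambda)=\epsilon_n$. After multiplication by $\lambda$, the deviation term is
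$$
\sqrt{\frac{2\lambda\log(1/\delta)}n}\le\sqrt{\frac{2\log(1/\delta)}{\log(M/\delta)}}.
$$

(ii) Use the answer space of Lemma B.2. Let the current model place the prescribed mass $\alpha(q)$ uniformly on the cube. Take $\lambda$ from (1) and $\varphi=u=\min(1,\lambda b(q))$. This $\varphi$ ignores the fresh question coordinates, so they can be omitted. We have $\mathbb E[b\log(1/u)]=\epsilon$. Also $\mathbb E[b\log^2(1/u)]\le1/\lambda$, since $z\log^2(1/z)\le1$ on $[0,1]$. By Lemma B.2, w.h.p. every maximizer has acceptance rate $u$, and hence reward $\tau\mathbb Eu=\tau\mathcal R_\epsilon(B)$. ∎

**Lemma B.1.** *Condition on the past, and suppose iteration $t$ trains on $\sum_iw_ip_i$. Fix $\lambda_i\in(0,\infty]$, and read terms with $\lambda_i=\infty$ as zero. Put $Z_i(\theta)=\mathbb E_{p_i}\alpha(\theta,q)$. With probability at least $1-\delta$,*
$$
\sum_i\frac{w_i}{\lambda_i}\Big(\mathbb E_{p_i}\min(1,\lambda_ib)-Z_i(\hat\theta_{t+1})\Big)\le\epsilon_n. \tag{10}
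$$
*With probability at least $1-2\delta$,*
$$
\sum_i\frac{w_i}{\lambda_i}\Big(\mathbb E_{p_i}\psi(\lambda_ib)-Z_i(\hat\theta_{t+1})\Big)\le\epsilon_n+\sqrt{\frac{2\log(1/\delta)}n\sum_i\frac{w_i}{\lambda_i}}. \tag{11}
$$

*Proof.* Generate each question by drawing $i\sim w$ and then $q\sim p_i$. Put $u=\min(1,\lambda_ib(q))$, with $u=1$ if $\lambda_i=\infty$. For a fixed $\theta\in\Pi_t$ and one draw, define
$$
X^\theta=\frac{\pi_\theta(a\mid q)}{u\,\pi_t^+(a\mid q)},\qquad \Gamma=\log\frac1u
$$
if a pair $(q,a)$ is kept. Otherwise put $X^\theta=1$ and $\Gamma=0$. Since $\pi_t^+$ is supported on accepted answers, for $b>0$ we have
$$
\mathbb E[X^\theta\mid i,q]\le1+\frac bu\big(\alpha(\theta,q)-u\big).
$$

For finite $\lambda_i$, we claim that $\mathbb E[X^\theta\mid i,q]\le1+(\alpha(\theta,q)-u)/\lambda_i$.

- If $0<u<1$, this holds because $b/u=1/\lambda_i$.
- If $u=1$, it holds because $b\ge1/\lambda_i$ and $\alpha-u\le0$.
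- If $u=0$, it holds because $b=0$ and $X^\theta=1$.

For infinite $\lambda_i$, the conditional expectation is at most $1$. Therefore
$$
\mathbb EX^\theta\le e^{-D(\theta)},\qquad D(\theta)=\sum_i\frac{w_i}{\lambda_i}\big(\mathbb E_{p_i}u-Z_i(\theta)\big).
$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\theta\in\Pi_t$ satisfies
$$
\prod_{k=1}^nX_k^\theta\le\frac M\delta\,e^{-nD(\theta)}.
$$
A maximizer has likelihood at least that of $\pi_t^+$, so its product is at least $\exp(\sum_k\Gamma_k)$. Hence
$$
D(\hat\theta_{t+1})+\frac1n\sum_k\Gamma_k\le\epsilon_n. \tag{12}
$$
Since $\Gamma_k\ge0$, this proves (10).

Next, $b=u/\lambda_i$ wherever $u<1$, so $\mathbb E\Gamma^2\le\sigma^2:=\sum_iw_i/\lambda_i$. If $\sigma=0$, then (11) is trivial. Otherwise, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\mathbb Ee^{-\eta(\Gamma-\mathbb E\Gamma)}\le e^{\eta^2\sigma^2/2}$ for all $\eta>0$. Chernoff's method then yields, with probability at least $1-\delta$,
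$$
\frac1n\sum_k\Gamma_k\ge\mathbb E\Gamma-\sigma\sqrt{\frac{2\log(1/\delta)}n}.
$$
By (8), $D(\hat\theta_{t+1})+\mathbb E\Gamma$ is the left side of (11). Combining this with (12) proves (11). ∎

The matching instances use the answer space $\{\bot\}\cup[0,1]^I$ for a finite set $I$. Points of the cube have reward $\tau$, and $\bot$ has reward $0$. A question coordinate is *fresh* if it is uniform on $[0,1]$, independent of all other question coordinates, and ignored by the current model. An answer coordinate is *fresh* if the current density on the cube does not depend on it.

**Lemma B.2.** *Let $N=\lceil\exp(\epsilon n+n^{2/3})\rceil$. Suppose there are fresh question coordinates $\xi_1,\dots,\xi_N$ and fresh answer coordinates $\omega_1,\dots,\omega_N$. Let $\tilde q$ denote the rest of the question. Let $\varphi(\tilde q,\xi)\in[0,1]$ and $u(\tilde q)=\int_0^1\varphi(\tilde q,\xi)\,d\xi$. Assume that, under the training distribution,*
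$$
\mathbb E[b\log(1/u)]\le\epsilon,\qquad \mathbb E[b\log^2(1/u)]=O(1),\qquad \mathbb Eb=\Omega(1).
$$
*Then there is a class consisting of $\pi_t^+$ and $N$ further models, called children, such that w.h.p. every maximizer is a child. Child $j$ has acceptance rate $\varphi(\tilde q,\xi_j)$.*

*Proof.* Where $b=0$, take $\pi_t^+$ uniform on the cube. Put $R=1+1/n$. Give child $j$ the density
$$
R\,\pi_t^+(a\mid q)\,\mathbf 1\{\omega_j\le\varphi(\tilde q,\xi_j)/R\}
$$
on the cube, and place its remaining mass on $\bot$. Since $\omega_j$ is fresh, its acceptance rate is $\varphi(\tilde q,\xi_j)$.

Say that a child *survives* if its indicator equals one on every kept pair. If $k$ pairs are kept, a survivor has $R^k$ times the likelihood of $\pi_t^+$, and every other child has likelihood zero. Since $k\ge1$ w.h.p., it suffices to show that some child survives.

Condition on which draws are kept and on their values of $\tilde q$. The fresh coordinates remain independent and uniform. Let $S$ be the sum of $\log(1/u)$ over the kept draws. The children then survive independently, each with probability $R^{-k}e^{-S}\ge e^{-1-S}$. By Chebyshev's inequality, $S\le\epsilon n+n^{2/3}/2$ with probability $1-O(n^{-1/3})$. On this event, the probability that no child survives is at most
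$$
\exp(-Ne^{-1-S})\le\exp\big(-e^{n^{2/3}/2-1}\big)\to0 .
$$
∎

### B.2 Proofs of Corollaries 4.2 and 4.6

*Proof of Corollary 4.2.* For $\lambda\le1$, we have $C_\alpha(\lambda)=\mathcal H+V\log(1/\lambda)$ and $\mathbb E\min(1,\lambda\alpha)=\lambda V$. This gives the formula for $\epsilon\ge\mathcal H$. If $\epsilon<\mathcal H$, the solution in (1) has $\lambda>1$. Also $\Pr[0<\alpha<1]>0$, because $\mathcal H>0$. Hence $\mathbb E\min(1,\lambda\alpha)>V$. ∎

*Proof of Corollary 4.6.* The finite-sample bound follows by iterating (13) below with one task. The proof of Theorem 5.2(ii) applies unchanged to one task, with $\mathcal K=[0,1]$. By Lemma A.2(b) and (c), the value of the program is then $\Phi_\epsilon^{\circ T}(x_0)$. The last claim is Corollary 4.2 applied to $A_x$. ∎

## C. Proofs for Section 5

### C.1 Proof of Theorem 5.2

*Proof.* **Part (i).** Suppose $\hat\theta_t\in\Theta$, $w_{t,i}>0$ and $x=V_{p_i}(\hat\theta_t)>0$. Apply (10) with $\lambda_i=1/(cx)$ and all other multipliers infinite. Assumption 4.4 gives $\mathbb E_{p_i}\min(1,\lambda_ib)\ge g$. So, with conditional probability at least $1-\delta$,
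$$
V_{p_i}(\hat\theta_{t+1})\ge f_{\epsilon_n/w_{t,i}}\big(V_{p_i}(\hat\theta_t)\big). \tag{13}
$$
This is trivial if $x=0$.

Use (13) with $i=t+1$ at each iteration. The weight is $1$ for the curriculum and $1/L$ for the baseline. By (5), $V_{p_{t+1}}(\hat\theta_t)\ge a_tV_{p_t}(\hat\theta_t)$ for $0\le t<L$, and $V_{p_0}(\hat\theta_L)\ge a_LV_{p_L}(\hat\theta_L)$. Monotonicity of $f_\epsilon$ and a union bound give the first two guarantees. The third follows by treating $p_0$ as a single task.

For (7), suppose $F(x)$ is defined and positive. Then $0<g-F(x)<1$ and $(g-F(x))^2\ge2\epsilon_n/(c^2x)$. Hence
$$
g-f_{\epsilon_n}(x)\le\frac{\epsilon_n}{cx}\le\frac c2\,(g-F(x))^2\le g-F(x).
$$
By induction, each new iterate is at least the corresponding earlier iterate. Monotonicity of $f_{\epsilon_n}$ and the same display, applied at the last step, give (7).

**Part (ii), the guarantee.** Since $J$ is lower semicontinuous, the feasible paths form a compact set, and the minimum $W=W_w(\epsilon)$ is attained.

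Fix $\zeta>0$. Let $\mathcal P$ be the compact set of all paths in $\mathcal K$ with $\bar v^T\le W-\zeta$. No path in $\mathcal P$ is feasible. By Lemma A.2(b), each of them therefore satisfies
$$
\sum_i\frac{w_{t,i}}{\lambda_i}\big(\Psi(v_i^t,\lambda_i)-v_i^{t+1}\big)>\epsilon+\eta \tag{14}
$$
for some $t$, some $\lambda\in(0,\infty)^L$ and some $\eta>0$. Each inequality (14) defines an open set of paths, so finitely many of them cover $\mathcal P$. This finite family does not depend on $n$ or on the instance.

For each member of the family, apply (11) with $\delta=1/n$. Its right side tends to $\epsilon$. When the iterates lie in $\Theta$, Lemma A.2(a) shows that its left side is at least the left side of (14), evaluated on the actual reward vectors. So w.h.p. the actual path satisfies none of the finitely many inequalities. It then lies outside $\mathcal P$, which proves Definition 4.5(a).

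**Part (ii), attainment.** Take a minimizing path. All its coordinates are positive, by induction: $v^0$ is positive, $J(x,0)=\infty$ for $x>0$, and a vector in $\mathcal K$ with one positive coordinate is positive.

Let $N$ be as in Lemma B.2. A question from $p_i$ consists of the label $i$ and independent uniform coordinates $\xi_0$ and $\xi_{t,j}$, for $t\in[T]$ and $j\in[N]$. The answer cube has coordinates $\omega_{t,j}$. The initial model spreads its accepted mass uniformly on the cube. Its acceptance rate is a function of $(i,\xi_0)$, with law $A_{v_i^0}$ on level $i$.

Suppose the model at time $t$ has acceptance law $A_{v_i^t}$ on each level $i$ and ignores all coordinates with time index greater than $t$. On level $i$, take the coupling of Lemma A.2(d) for $(v_i^t,v_i^{t+1})$. Let $\varphi(\tilde q,\cdot)$ be the conditional quantile function of $A'$ given $A=\alpha(\hat\theta_t,q)$. Then
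$$
\mathbb E[b\log(1/u)]=\sum_iw_{t,i}J(v_i^t,v_i^{t+1})\le\epsilon .
$$
The law of $(b,u)$ has finite support and does not depend on $n$. Also $u>0$ where $b>0$, and $\mathbb Eb>0$. So Lemma B.2 applies, using the coordinates with time index $t+1$. Every child has acceptance law $A_{v_i^{t+1}}$ on level $i$ and ignores all later coordinates.

This defines a tree of models. Let $\Theta$ consist of the root and all children in the tree, so that Assumption 5.1 holds. If some $\pi_t^+$ is selected, use the singleton class containing it from then on. By Lemma B.2, w.h.p. a child is selected in all $T$ iterations. The sequence is therefore admissible, has load $\epsilon$, and has final reward $\bar v^T=W$ w.h.p.

**Part (iii).** Put $v_i^\circ=g(L/i)^{\beta'}$. By (6), $v^\circ\in\mathcal K$ and $v_i^\circ\ge\max(g,v_i^0)$. The path with $v^t=v^\circ$ for all $t\ge1$ has zero cost. So it is feasible for every schedule, and
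$$
W_w(\epsilon)\le a_Lg. \tag{15}
$$

On any path feasible for the curriculum, Lemma A.2(b) gives $v_{t+1}^{t+1}\ge\Phi_\epsilon(v_{t+1}^t)$. By (5) and monotonicity of $\Phi_\epsilon$, we get $v_t^t\ge y_t$ for all $t\ge1$, and so $\bar v^L\ge a_Ly_L$.

For the reverse inequality, take
$$
v_i^t=\begin{cases}y_t\,(t/i)^{\beta'},&i\le t,\\ y_t\,(t/i)^{\beta},&i>t.\end{cases}
$$
Lemma A.2(c) gives $y_t<g$, so these vectors lie in $\mathcal K$ by (6). The first iteration costs $J(v_1^0,y_1)\le\epsilon$, and iteration $t\ge1$ costs $J(a_ty_t,y_{t+1})\le\epsilon$. The final mean is $a_Ly_L$.

Finally, $J\ge0$ and $w_{t,i}\le1$. So every path feasible for $(\mathrm B,\epsilon)$ is feasible for $(w,L\epsilon)$, and $W_{\mathrm B}(\epsilon)\ge W_w(L\epsilon)$. ∎

### C.2 Proof of Proposition 5.5

*Proof.* For both schedules,
$$
\kappa_w=\sum_iw_{0,i}r_i=\max_t\sum_iw_{t,i}r_i .
$$
Throughout this proof, $o(\cdot)$ refers to $x\to0$.

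**Below the threshold.** Let $\kappa<\kappa_w$. Choose $\eta\in(0,1)$ with $(1-\eta)\kappa_w>\kappa$, and put $y=x^{1-\eta}$. Since $\ell(xr_i)\to g$ and $h(xr_i)=O(x)$, the middle case of (4) gives
$$
J(xr_i,y)=(1+o(1))\,(1-\eta)\,r_i\,cg\,x\log(1/x).
$$
If every coordinate of $v^1$ were at most $y$, the first iteration would thus cost more than $\epsilon$. By (5), every feasible path has $\min_iv_i^1\ge\mu:=L^{-\beta}y$.

Suppose $\min_iv_i^t\ge\mu$ and $w_{t,j}\ge1/L$. Lemma A.2(b) and (c) give
$$
v_j^{t+1}\ge g-\frac{L\epsilon}{c\mu}=g-o(1).
$$
By (5), $\min_iv_i^{t+1}\ge\mu$ again for small $x$. Both schedules have $w_{L-1,L}\ge1/L$, and $L\ge2$. Induction therefore gives $v_L^L\ge g-o(1)$. With (5) and (15), this proves $W_w(\epsilon)\to a_Lg$.

**The common class.** Fix a small $x$, and put
$$
h_i=h(xr_i),\qquad\ell_i=\ell(xr_i),\qquad d_i=\frac{h_i}{\log(1/x)},\qquad\sigma_i=\frac{d_i}{\ell_i+d_i},\qquad N=\lceil e^{\epsilon n}\rceil .
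$$
A question from $p_i$ is $(i,\xi_0,\dots,\xi_N)$, with independent uniform $\xi_j$. The answers are $0,1,\dots,n$, and only $0$ is correct. Call $\{h_i-d_i<\xi_0\le g\}$ the *band* of level $i$. It has mass $\ell_i+d_i$. The class contains three kinds of models.

- The *perfect* model always answers $0$. It equals $\pi_t^+$ in every iteration.
- *Strong* model $k\in[n]$ answers $0$ if $\xi_0\le v_i^\circ$, and answers $k$ otherwise. These models are distinct because $v_L^\circ=g<1$.
- *Weak* model $j\in[N]$ has acceptance rate $1$ below the band and $0$ above it. In the band, its acceptance rate is $1$ if $\xi_j\le\sigma_i$, and $cxr_i$ otherwise. Its wrong answer is always $1$.

On level $i$, each weak model has acceptance law $A_{xr_i}$, and each strong model has acceptance law $A_{v_i^\circ}$. Let $\Theta$ consist of the weak and strong models, and start from a weak one. Assumption 5.1 holds and the load is $\epsilon$. Weak models have reward $x$, and strong models have reward $a_Lg$.

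A model maximizes the likelihood exactly when its acceptance rate is one on every kept question. If the current model lies in $\Theta$, every kept question satisfies $\xi_0\le v_i^\circ$, so all $n$ strong models are maximizers. The perfect model is then selected with probability at most $1/(n+1)$. Hence the sequence is admissible for both schedules.

If $\kappa<\kappa_w$, then $W_w(\epsilon)>x$ for small $x$. By Theorem 5.2(ii), the final model is strong w.h.p.

**Above the threshold.** Let $\kappa>\kappa_w$, and suppose the current model is weak. A question of level $i$ lies in the band and is kept with probability $d_i+\ell_icxr_i$. Let $S$ be the sum of $\log(1/\sigma_i)$ over the kept questions in the bands. Conditionally on the levels, the coordinates $\xi_0$ and which questions are kept, the other $N-1$ weak models are maximizers independently, each with probability $e^{-S}$.

We have $d_i=o(x)$, $\ell_i\to g$ and $\log(1/\sigma_i)=(1+o(1))\log(1/x)$. Therefore
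$$
\frac{\mathbb ES}n=\sum_iw_{t,i}(d_i+\ell_icxr_i)\log\frac1{\sigma_i}
\le(\kappa_w+o(1))\,cg\,x\log\frac1x<\epsilon
$$
for small $x$. Fix such an $x$ and let $n\to\infty$. By the law of large numbers, $(N-1)e^{-S}\ge e^{\Omega(n)}$ w.h.p. A binomial tail bound then gives exponentially many weak maximizers w.h.p. There are only $n+1$ models of the other kinds, so the next model is weak w.h.p.

A union bound over the $L$ iterations shows that the final reward is $x$ w.h.p. This completes (ii). By Theorem 5.2(ii) it also gives $W_w(\epsilon)\le x$, which completes (i). ∎

### C.3 Proof of Proposition 5.7

*Proof.* **Exact values.** For $k\in\{1,L\}$, define $z_0=v_L^0$ and $z_{t+1}=\Phi_{k\epsilon}(z_t)$. By Lemma A.2(c), every $z_t$ is less than $g$, and $z_1\ge g-k\epsilon/(cz_0)$. For small $\epsilon$, this gives
$$
z_1\ge\max\{z_0,\ g(1-1/L)^{\beta'}\}.
$$
Since $\Phi_{k\epsilon}$ is nondecreasing, so is the sequence $(z_t)$.

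Consider the path $v_i^t=(L/i)^{\beta'}z_t$ for $t\ge1$. It lies in $\mathcal K$ by (6). For $i<L$ and $t\ge0$, it satisfies $v_i^{t+1}\ge\max(g,v_i^t)$, so these levels cost nothing. Iteration $t$ therefore costs at most $w_{t,L}k\epsilon$. With $k=L$ the path is feasible for the baseline, and with $k=1$ it is feasible for every schedule. Its final mean is $a_Lz_L$.

Conversely, suppose $w_{t,L}=1/k$ for all $t$. Every feasible path satisfies $v_L^{t+1}\ge\Phi_{k\epsilon}(v_L^t)$, so $\bar v^L\ge a_Lz_L$. The case $k=L$ gives the formula for $W_{\mathrm B}$. The case $k=1$ shows that training only on $p_L$ is optimal.

**Expansions.** Take $k=L$. We show by induction that
$$
g-z_t=(\rho_t+o(1))\,\frac{L\epsilon}{cg}\qquad\text{for }t\ge1 .
$$
For $t=1$, this follows from (9), because $\ell(z_0)>0$ is fixed. If it holds at $t$, then
$$
\ell(z_t)=\frac{\rho_t+o(1)}{1-cg}\cdot\frac{L\epsilon}{cg},
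\qquad
\frac{L\epsilon}{cz_t\,\ell(z_t)}\to\frac{1-cg}{\rho_t}.
$$
Substituting into (9), with $L\epsilon$ in place of $\epsilon$, gives the claim at $t+1$. This proves the expansion of $W_{\mathrm B}$.

For the curriculum, $f_\epsilon\le\Phi_\epsilon<g$ on $(0,g)$ implies $y_t\to g$ for every $t\ge1$. The argument $a_{L-1}y_{L-1}$ of the last step tends to $a_{L-1}g<g$, where $\ell$ is positive. So (9) applies for small $\epsilon$ and gives
$$
g-y_L=(1+o(1))\,\frac{\epsilon}{c\,a_{L-1}\,g}.
$$
This proves the expansion of $W_{\mathrm{E2H}}$. Comparing the two coefficients gives $\beta^\star$.

Finally, the map $\rho\mapsto\frac{\rho}{1-cg}(1-e^{-(1-cg)/\rho})$ is strictly increasing and takes values below one. It fixes $(1-cg)/\log(1/(cg))$, which is less than $1<\rho_1$. This gives both bounds on $\rho_L$. ∎
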